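\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\x{{\mathbf{x}}}
\def\ba{{\mathbf{a}}}
\def\bb{{\mathbf{b}}}
\def\bc{{\mathbf{c}}}
\def\be{{\mathbf{e}}}
\def\br{{\mathbf{r}}}
\def\bt{{\mathbf{t}}}
\def\bu{{\mathbf{u}}}
\def\a{{\boldsymbol{\alpha}}}
\def\b{{\boldsymbol{\beta}}}
\def\g{{\boldsymbol{\gamma}}}
\def\de{{\boldsymbol{\delta}}}
\def\A{{\mathscr{A}}}
\def\B{{\mathscr{B}}}
\def\sC{{\mathscr{C}}}
\def\sD{{\mathscr{D}}}
\def\sS{{\mathscr{S}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Recovering Sign Symmetries from Term Sparsity for Dynamical Systems: A Correction and a Short Proof}
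\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Schlosser, Korda and Magron introduced a term sparsity hierarchy for sum-of-squares relaxations of polynomial dynamical systems. Their main theorem states that, at every admissible relaxation order $d$, its blocks converge to those of the sign symmetries and its optimum reaches the dense one. We show that both assertions are false in this generality, and we give a short self-contained proof of a corrected theorem. For vector fields of degree less than $2d$, the iteration closes the exponents of the data under addition modulo $2$ within degree $2d$. It follows that both assertions hold for systems with at most $3d+1$ states, and that the second holds in any dimension on a centered box or ball. For the first assertion, the bound $3d+1$ is sharp for every $d\ge3$.
\end{abstract}

\section{Introduction}\label{intro}

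The moment-sum-of-squares (moment-SOS) hierarchy approximates many problems on polynomial dynamical systems by semidefinite programs, for instance optimal control \cite{ocp} and the computation of the maximum positively invariant (MPI) set \cite{mpi}. These programs can be split into blocks by using sign symmetries \cite{lofberg,fantuzzi} or term sparsity \cite{wlx,tssos}; see \cite{klep,brosch} for recent combinations of sparsity with symmetry. Wang, Schlosser, Korda and Magron \cite{wskm} brought term sparsity to dynamical systems. Their main result \cite[Theorem 3.10]{wskm} says that, with maximal chordal extensions, the sparse blocks converge to the sign symmetry blocks and the sparse optimum reaches the dense one.\footnote{Statements and numbering refer to the arXiv versions of \cite{wskm} and \cite{tssos}.} For the proof they refer to the static analogue \cite[Theorem 6.5]{tssos}.

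However, this theorem cannot be proved at its stated strength, because it is false, and so is the static analogue. Sign symmetries account for all sums modulo $2$ of the exponents in the data. The iteration at order $d$ only finds those sums that can be formed without ever exceeding degree $2d$. We are not aware of an earlier correction.

The contributions of this paper are as follows. (1) For vector fields of degree less than $2d$, we obtain the exact limit of the iteration from one elementary lemma. (2) We deduce both assertions for $n\le3d+1$ states, and the equality of optima for all $n$ on centered boxes and balls. (3) We give counterexamples to the original statement, and we find exactly the pairs $(n,d)$ for which the assertion on blocks holds for all such vector fields.

No result of \cite{wskm} or \cite{tssos} is assumed, but several ideas are borrowed. The reduction to parities in Lemma~\ref{key} corresponds to Claim I in the proof of \cite[Theorem 6.5]{tssos}. Gram matrices are truncated as in \cite[Theorem 3.3]{tssos} and \cite[Theorem 3.8]{wskm}. Addition modulo $2$ under a bound on the weight underlies Alekhnovich's Gaussian width \cite{bi}, and the resulting classes of monomials appear in the lower bounds of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}. The count that yields $3d+1$ is Plotkin's \cite{plotkin}, and Section~\ref{exB} uses Tseitin's parity systems on graphs \cite{tseitin}.

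Section~\ref{pre} recalls the iteration and the original statement. Section~\ref{main} proves the corrected theorem. Section~\ref{example} contains the counterexamples, and Section~\ref{con} concludes.

\section{Notation and preliminaries}\label{pre}

For $\a\in\N^n$ put $|\a|=\sum_i\alpha_i$, and let $\N^n_k=\{\a\in\N^n\mid|\a|\le k\}$ and $2\N^n_k=\{2\a\mid\a\in\N^n_k\}$. The unit vectors are $\be_i$, and $\equiv$ is entrywise congruence modulo $2$. The \emph{distance} between two binary vectors is the number of entries in which they differ. The set of exponents of a polynomial $g$ is $\supp(g)$.

Consider a polynomial system $\dot{\x}=\mathbf{f}(\x)$ on a compact set
\[
X=\{\x\in\R^n\mid p_j(\x)\ge0,\ j=1,\ldots,m\},
\]
where the $p_j$ are nonzero polynomials. Put $p_0=1$, $d_j=\deg p_j$, $d_f=\max_i\deg f_i$ and $Lv=\nabla v\cdot\mathbf{f}$. Throughout, the order $d\ge1$ is \emph{admissible}, meaning that $2d\ge d_f$ and $2d\ge d_j$ for all $j$. Let $d_v=2d+1-d_f$ and fix a discount factor $\lambda>0$. The dense bound $\theta_d$ of \cite{mpi} is the infimum of $\int_Xw\,\mathrm{d}\x$ over polynomials $v,w$ with $\deg v\le d_v$ and
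\begin{equation}\label{sos}
\begin{gathered}
\lambda v-Lv=\sum_{j=0}^ma_jp_j,\qquad w=\sum_{j=0}^mb_jp_j,\\
w-v-1=\sum_{j=0}^mc_jp_j.
\end{gathered}
\end{equation}
Here $a_j,b_j,c_j$ have positive semidefinite (PSD) Gram matrices indexed by $V_j=\N^n_{d-\lceil d_j/2\rceil}$.\footnote{The index set is printed as $\N^n_{d-d_j}$ in \cite{wskm}. We use the set that matches the degree bound $2d-d_j$ imposed there on the multipliers. Smaller node sets only shrink the sparse program, so the counterexamples are unaffected.} Note that \eqref{sos} forces $\deg v,\deg w\le2d$.

\medskip
\noindent{\bf Term sparsity.}
For a graph $G$ with nodes in $\N^n$, let $\supp(G)$ be the set of sums $\b+\g$ of equal or adjacent nodes. The \emph{blocks} of $G$ are its connected components, and the \emph{maximal chordal extension} $G'$ makes each block complete. For $\sS\subseteq\N^n_{2d}$, let $G_j(\sS)$ be the graph on $V_j$ that joins distinct $\b,\g$ when $\b+\g+\supp(p_j)$ meets $\sS$. Let
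\[
L(\sS)=\N^n_{2d}\cap\bigcup_{\a\in\sS}\supp(L\x^{\a}).
\]
This is the support, up to degree $2d$, of $Lv$ for a generic $v$ supported on $\sS$.\footnote{Exponents of higher degree are kept in \cite{wskm}. They create no edge and cannot occur in a feasible $v$ or $w$, so dropping them changes nothing.} With $\A=\bigcup_{j=1}^m\supp(p_j)$, the iteration of \cite{wskm} reads
\begin{equation}\label{itA}
\begin{aligned}
\A^1&=\A\cup L(\A)\cup2\N^n_d,\\
G^s_j&=G_j\bigl(\A^s\cup L(\A^s\cap\N^n_{d_v})\bigr),\\
\A^{s+1}&=\supp((G^s_0)'),
\end{aligned}
\end{equation}
and, starting from $\B^{s,1}=\A^s$,
\begin{equation}\label{itB}
\begin{aligned}
H^{s,l}_j&=G_j(\B^{s,l}),\\
\B^{s,l+1}&=\bigcup_{j=0}^m\bigl(\supp(p_j)+\supp((H^{s,l}_j)')\bigr).
\end{aligned}
\end{equation}
Every element of $\N^n_{2d}$ is a sum of two elements of $\N^n_d$, so
\begin{equation}\label{grow}
\sS\subseteq\supp(G_0(\sS)).
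\end{equation}
Hence $\A^s$ increases with $s$ and is eventually constant, and $\A^s\subseteq\B^{s,l}$.

The sparse bound $\theta^{s,l}_d$ is defined like $\theta_d$, with two extra requirements. First, $\supp(v)\subseteq\A^s$ and $\supp(w)\subseteq\B^{s,l}$. Second, the Gram matrices are block diagonal, with the blocks of $G^s_j$ for $a_j$ and those of $H^{s,l}_j$ for $b_j,c_j$. In particular $\theta^{s,l}_d\ge\theta_d$.

\medskip
\noindent{\bf Sign symmetry.}
A vector $\br\in\Z_2^n$ is a \emph{sign symmetry} if the substitution $x_k\mapsto(-1)^{r_k}x_k$, $k=1,\ldots,n$, fixes every $p_j$ and multiplies every $f_i$ by $(-1)^{r_i}$. Let $R$ be the group of sign symmetries and let $R^\perp=\{\a\in\N^n\mid\br\cdot\a\equiv0\text{ for all }\br\in R\}$. Theorem 3.10 of \cite{wskm} asserts that, for every admissible $d$ and all large $s,l$:
\begin{itemize}
\item[(S1)] two nodes $\b,\g\in V_j$ share a block of $G^s_j$, and likewise of $H^{s,l}_j$, if and only if $\b+\g\in R^\perp$;
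\item[(S2)] $\theta^{s,l}_d=\theta_d$.
\end{itemize}

\section{Recovering sign symmetries}\label{main}

The idea is to look only at the last step of \eqref{itA}. At that step, having a sum in the support is a transitive relation on monomials, and transitivity has the following arithmetic meaning.

\begin{definition}
A set $\sC\subseteq\N^n_{2d}$ is \emph{closed} if it contains $\mathbf{0}$ and every element of $\N^n_{2d}$ that is congruent to a sum of two elements of $\sC$.
\end{definition}

A closed set $\sC$ contains $2\N^n_d$. Moreover, if $\a,\a'\in\N^n_{2d}$ and $\a'\equiv\a+\de$ for some $\de\in\sC$, then
\begin{equation}\label{shift}
\a\in\sC\iff\a'\in\sC.
\end{equation}
Intersections of closed sets are closed, so each subset of $\N^n_{2d}$ lies in a smallest closed set, its \emph{closure}.

\begin{lemma}\label{key}
Let $2\N^n_d\subseteq\sC\subseteq\N^n_{2d}$. For $\b,\g\in\N^n_d$ write $\b\sim\g$ if $\b+\g\in\sC$. Then $\sim$ is transitive if and only if $\sC$ is closed.
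\end{lemma}
\begin{IEEEproof}
If $\sC$ is closed, then $\sim$ is transitive because $\b+\b''\equiv(\b+\b')+(\b'+\b'')$.

Let $\sim$ be transitive. For $|\a|\le2d-2$ we have $\a\in\sC$ if and only if $\a+2\be_i\in\sC$. Indeed, if $d=1$, both lie in $2\N^n_d$. If $d\ge2$, write $\a=\b+\g$ with $|\b|\le d-2$ and $|\g|\le d$, and use $\b\sim\b+2\be_i$. So membership in $\sC$ depends only on parity.

It remains to consider three binary vectors in $\N^n_{2d}$ with even sum, two of which lie in $\sC$, and to show that the third does too. Each coordinate equals $1$ in none or two of them, so they are the pairwise sums of three binary vectors $\ba,\bb,\bc$. If one of these is not in $\N^n_d$, say $|\ba|>d$, choose a binary $\bt\le\ba$ with $|\bt|=|\ba|-d$ and replace the triple by
\[
\ba-\bt,\qquad\bb+\bt,\qquad\bc+\bt.
\]
The new degrees are $d$, $|\ba+\bb|-d$ and $|\ba+\bc|-d$, and the pairwise sums keep their parities. In either case we have three elements of $\N^n_d$ with two pairs related by $\sim$. Hence the third pair is related.
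\end{IEEEproof}

\begin{theorem}\label{thm}
Let $d$ be admissible with $d_f<2d$, and let $\sC$ be the closure of
\[
\sD=\A\cup\supp(x_1f_1)\cup\cdots\cup\supp(x_nf_n).
\]
\begin{itemize}
\item[(a)] For all $s,l$ we have $\A^s\subseteq\B^{s,l}\subseteq\sC$. For large $s$ and all $l\ge1$ these sets are equal, and $\b,\g\in V_j$ share a block of $G^s_j=H^{s,l}_j$ if and only if $\b+\g\in\sC$.
\item[(b)] If $n\le3d+1$, then $\sC=R^\perp\cap\N^n_{2d}$, so (S1) holds.
\item[(c)] If $\sC=R^\perp\cap\N^n_{2d}$, or if $X$ is invariant under all changes of sign of the coordinates, then (S2) holds.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Each exponent of $\x^{\a}p_j$, and each exponent of
\[
L\x^{\a}=\sum_{i=1}^n\alpha_i\,\x^{\a-2\be_i}(x_if_i),
\]
is congruent to $\a+\de$ for some $\de\in\sD\cup\{\mathbf{0}\}$. By \eqref{shift}:
\begin{itemize}
\item[($*$)] if $\a,\a'\in\N^n_{2d}$ and $\a'$ is an exponent of $\x^{\a}p_j$ or $L\x^{\a}$, then $\a\in\sC$ if and only if $\a'\in\sC$.
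\end{itemize}
Thus $L(\sC)\subseteq\sC$, and $G_j(\sC)$ joins distinct $\b,\g$ exactly when $\b+\g\in\sC$. Lemma~\ref{key} gives $G_j(\sC)'=G_j(\sC)$, and ($*$) gives $\supp(p_j)+\supp(G_j(\sC))\subseteq\sC$. So no step of \eqref{itA} or \eqref{itB} leaves $\sC$.

Now let $\A^{s+1}=\A^s$. Two nodes of $G^s_0$ with sum in $\A^s$ are equal or adjacent. Conversely, two nodes in one block have their sum in $\A^{s+1}=\A^s$. So the relation $\b+\g\in\A^s$ is transitive, and $\A^s$ is closed by Lemma~\ref{key}. Since $d_v\ge2$, we have $2\be_i\in\A^s\cap\N^n_{d_v}$. Since $Lx_i^2=2x_if_i$, it follows from \eqref{grow} that $\supp(x_if_i)\subseteq\A^{s+1}=\A^s$. Hence $\sD\subseteq\A^s$, which gives $\A^s=\B^{s,l}=\sC$ and $G^s_j=H^{s,l}_j=G_j(\sC)$.

(b) A change of signs is a sign symmetry exactly when it fixes all $p_j$ and all $x_if_i$. So $R$ is the orthogonal complement of $\sD$ over $\Z_2$, and $R^\perp$ consists of the exponents congruent to a sum of elements of $\sD$. In particular $R^\perp\cap\N^n_{2d}$ is closed and contains $\sC$.

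Suppose the inclusion is strict. Reducing modulo $2$, we get a family of binary vectors in $\N^n_{2d}$ with even sum and with exactly one member outside $\sC$. Take a smallest such family. It has at least four members, as $\sC$ is closed. Any two members have distance at least $2d+1$, since otherwise \eqref{shift} would let us replace them by their sum modulo $2$. But each coordinate contributes at most $2$ to the sum of the distances between three members. Therefore $3(2d+1)\le2n$, that is, $n\ge3d+2$.

(c) Let $\a\in\N^n_{2d}\setminus\sC$. Under either hypothesis, some change of signs preserves $X$ and negates $\x^{\a}$, so $\int_X\x^{\a}\,\mathrm{d}\x=0$. Take a feasible point of the dense program and delete from $v,w,a_j,b_j,c_j$ all terms with exponents outside $\sC$. This leaves $\int_Xw\,\mathrm{d}\x$ unchanged. By ($*$), the deletion commutes with $L$ and with multiplication by $p_j$, so \eqref{sos} still holds. On a Gram matrix it keeps exactly the diagonal blocks described in (a), and these are PSD. The new point is thus feasible for the sparse program when $s$ is large, and $\theta^{s,l}_d\le\theta_d$.
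\end{IEEEproof}

\begin{remark}
The proof shows that $l=1$ suffices once $\A^s$ has stabilized. Part (c) applies to all the MPI computations reported in \cite{wskm}, since they have $X=[-1,1]^n$ and $d_f<2d$.
\end{remark}

At the two lowest orders the range in (b) is larger.

\begin{proposition}\label{low}
Let $d$ be admissible with $d_f<2d$. If $d=1$, or if $d=2$ and $n\le8$, then (S1) and (S2) hold.
\end{proposition}
\begin{IEEEproof}
It suffices to rule out the smallest family in the proof of (b). Its member outside $\sC$ is nonzero, so it shares an entry $1$ with another member. For $d=1$ these two have distance at most $2$, a contradiction.

For $d=2$, append a parity bit to each member and view the results as subsets of a set of $n+1$ points. Their sizes are even and at most $4$, and each point lies in an even number of them. Their symmetric differences have even size, hence size at least $6$. So two sets that meet both have size $4$ and share exactly one point. A nonempty set therefore has four points, which lie in four distinct further sets. These five sets cover at least $4+3+2+1=10$ points, so $n\ge9$.
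\end{IEEEproof}

\section{Illustrative examples}\label{example}

The following examples show that the added hypotheses cannot be dropped. Boxes are always described by the polynomials $1-x_i^2$.

\subsection{Failure of (S1) and (S2) when $d_f=2d$}\label{exA}
For any $d\ge1$, take $X=[-1,1]^2$ and
\[
\dot x_1=5\lambda(1-x_1^{2d}),\qquad\dot x_2=5\lambda x_1^{2d}.
\]
Then $R=\{\mathbf{0}\}$ and $d_v=1$. As $Lx_2^2$ is a single term of degree $2d+1$, all exponents in $\A^1$ have an even second entry. The only such monomials of degree at most $1$ are $1$ and $x_1$, and $Lx_1$ does not involve $x_2$. By induction, all exponents in $\A^s$ have an even second entry. So $1$ and $x_2$ never share a block of $G^s_0$, and (S1) fails.

A sparse feasible $v$ is an affine function of $x_1$, so $Lv$ vanishes at $(\pm1,0)$. By \eqref{sos}, $v\ge0$ at these points, hence on $X$. Thus $w\ge1$ on $X$ and $\theta^{s,l}_d\ge4$ for all $s,l$. On the other hand, $w=0$ and $v=-3-x_1-x_2$ give
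\[
\lambda v-Lv=\lambda(2-x_1-x_2),\qquad w-v-1=2+x_1+x_2.
\]
This pair is feasible for the dense program because $2(1\pm x_i)=(1\pm x_i)^2+(1-x_i^2)$. So $\theta_d=0$, and (S2) fails.

\subsection{Sharpness of the range for (S1)}\label{exB}
Let $\bu_0,\ldots,\bu_k\in\N^n_{2d}$, with $k\ge1$, be binary vectors with even sum and pairwise distances greater than $2d$. None of them is zero. Take $X=[-1,1]^n$ and
\[
\mathbf{f}=\nabla g,\qquad g=\x^{\bu_1}+\cdots+\x^{\bu_k}.
\]
Then $d_f<2d$ and $\sD=\{\mathbf{0},2\be_1,\ldots,2\be_n,\bu_1,\ldots,\bu_k\}$. The elements of $\N^n_{2d}$ congruent to one of $\mathbf{0},\bu_1,\ldots,\bu_k$ form a closed set, because a sum of two distinct $\bu_a$ has more than $2d$ odd entries. Hence $\bu_0\notin\sC$, although $\bu_0\equiv\bu_1+\cdots+\bu_k$ lies in $R^\perp$. Writing $\bu_0=\b+\g$ with $\b,\g\in\N^n_d$, we see from Theorem~\ref{thm}(a) that (S1) fails.

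For $d=2$ and $n=9$, such vectors are the exponents of
\begin{equation}\label{five}
\begin{gathered}
q_0=x_1x_2x_3,\quad q_1=x_4x_5x_6,\quad q_2=x_1x_4x_7x_8,\\
q_3=x_2x_5x_7x_9,\quad q_4=x_3x_6x_8x_9.
\end{gathered}
\end{equation}

For $d\ge3$ and $n=3d+2$, start from the complete graph on four vertices, which has three pairs of opposite edges. Give these pairs total multiplicities $d$, $d+1$ and $d+1$, each split as evenly as possible within its pair. Index the coordinates by the resulting $n$ edges, and let $\bu_a$ mark the edges at vertex $a\in\{0,1,2,3\}$. The sum is even because each edge has two ends. Also
\[
|\bu_a|\le\lceil d/2\rceil+2\lceil(d+1)/2\rceil\le2d.
\]
Any two of these vectors differ on all edges of two of the three pairs, so their distance is at least $2d+1$.

Appending zeros gives examples for all larger $n$. Together with Section~\ref{main}, this shows that \emph{(S1) holds for all systems with $n$ states, admissible order $d$ and $d_f<2d$ if and only if $n\le3d+1$, or $d=1$, or $(n,d)=(8,2)$.}

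The static iteration of \cite{tssos} for minimizing $g$ on $X$ is \eqref{itB} started from $\sD\cup2\N^n_d$. It also stays in $\sC$, so these examples contradict \cite[Theorem 6.5]{tssos} as well. They do not affect the equality of static optima in \cite[Theorem 5.1]{tssos}, which is proved independently there.

\subsection{Failure of (S2) for a linear system}\label{exC}
Take $d=2$ and ten states $(\x,y)\in\R^9\times\R$ with
\[
\dot{\x}=\mathbf{0},\qquad\dot y=\lambda y.
\]
With the monomials \eqref{five}, let $X$ be the subset of $[-1,1]^{10}$ defined by $yq_0\ge0$ and $q_1,\ldots,q_4\ge0$. The exponents of these five constraints have pairwise distances greater than $4$. As in Section~\ref{exB}, their parities and $\mathbf{0}$ are the only ones in $\sC$. So $yq_0$ is the only monomial with exponent in $\sC$ that is odd in $y$. By Theorem~\ref{thm}(a), every sparse feasible $w$ is, for fixed $\x$, a combination of $1,y,y^2,y^4$. Any such combination $h$ satisfies
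\begin{equation}\label{quad}
\int_0^1h\,\mathrm{d}y=\frac{8h(0)+21h(\frac13)+24h(\frac23)+7h(1)}{60},
\end{equation}
as one checks on the four monomials.

Let $Y=\{\x\in[-1,1]^9\mid q_1,\ldots,q_4>0\}$, a set of positive volume. The product $q_0q_1\cdots q_4=(x_1\cdots x_9)^2$ is positive on $Y$, so $q_0>0$ there. Hence $X$ contains $Y\times[0,1]$ and differs from it by a null set. For $\x\in Y$ the point $(\x,0)$ is an equilibrium, so \eqref{sos} gives $v(\x,0)\ge0$ and $w(\x,0)\ge1$. Since $w\ge0$ on $X$, \eqref{quad} yields $\theta^{s,l}_2\ge\frac{2}{15}\vol(Y)$ for all $s,l$.

In the dense program, take
\[
w=\tfrac18(3-12y+10y^2)^2,\qquad v=-288y^2-200y^4.
\]
This pair is feasible, since
\begin{align*}
\lambda v-Lv&=\lambda(288y^2+600y^4),\\
w-v-1&=\tfrac18(1-36y+30y^2)^2+(12y+10y^2)^2.
\end{align*}
As $\int_0^1w\,\mathrm{d}y=\frac18$, we get $\theta_2\le\frac18\vol(Y)<\frac{2}{15}\vol(Y)$. So (S2) fails, although $d_f=1<2d$.

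\section{Conclusions}\label{con}

For $d_f<2d$, the term sparsity iteration with maximal chordal extensions computes the closure of the exponents of $p_j$ and $x_if_i$ under addition modulo $2$ within degree $2d$. This description gives a short proof that it recovers the sign symmetry blocks and the dense bound whenever $n\le3d+1$, and hence at all sufficiently high orders for any fixed system. At lower orders both conclusions can fail. On centered boxes and balls, the condition $d_f<2d$ alone guarantees the dense bound, possibly with blocks strictly finer than those of the sign symmetries.

\end{document}
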